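# A Short Analysis of Wavelet Based Maximum Likelihood Estimation of $1/f$ Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper re-examines the wavelet based maximum likelihood estimator of a $1/f^\gamma$ process in white noise of positive variance. The setting is that of Ninness: independent Gaussian wavelet coefficients are observed at ever finer scales, and the true parameter is interior to a compact set of admissible parameters. Ninness states that the estimator is strongly consistent, asymptotically Gaussian and efficient for $0<\gamma<1$. That statement is false for $1/2<\gamma<1$. An elementary proof is given that these properties hold precisely when $0<\gamma\le 1/2$, and the orders of the mean square errors in that range are found. For $\gamma<1/2$, consistency is read off from the three finest scales, and one pathwise inequality reduces the other properties to those of a sum of independent variables.

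## 1 Introduction

The wavelet transform approximately decorrelates a process with a $1/f^\gamma$ spectrum [12]. Wornell and Oppenheim [13] used this to build an inexpensive maximum likelihood (ML) estimator of the amplitude and exponent of such a process, together with the variance of an additive white noise.

Ninness [10] analysed this estimator as the number of observed scales grows. The main result there (Theorem 1 with Corollary 1, and Theorem 2) is that it is strongly consistent, asymptotically Gaussian and efficient for $\gamma\in(0,1)$, and that these properties fail for $\gamma>1$. The proof passes through uniform strong laws for the normalised likelihood and its Hessian. Fourth moment bounds for the likelihood, its gradient and its Hessian are then added to obtain mean square rates.

The aim of this paper is a simpler proof, but the result cannot be proved as printed. The condition used in [10] is $2\lambda^2>1$ with $\lambda=2^{-\gamma}$. This means $\gamma<1/2$, whereas it is taken there to mean $\gamma<1$. Accordingly, the three properties are proved below for $\gamma\le1/2$ and disproved for every $\gamma>1/2$. The mean square rates are also corrected.

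The simplification comes from leaving the likelihood unnormalised. With $M$ scales there are only $M$ sample variances to fit, so the total misfit at the true parameter is polynomial in $M$. The ML estimate fits at least as well. The three finest scales carry weights of order $2^M$, so their variances must be fitted with exponential accuracy, and three variances determine the three parameters. The resulting proofs of consistency and efficiency need no uniform law of large numbers, no Hessian and no convexity of the parameter set. The boundary value $\gamma=1/2$ needs in addition a summation by parts and a maximal inequality.

## 2 Wavelet Modelling of $1/f$ Processes in White Noise

Write $\theta=[\alpha,\lambda,s]^T$, where $s$ is the noise variance ($\sigma_\nu^2$ in [10]), and put

$$v_m(\theta)\triangleq\alpha\lambda^m+s,\qquad n_m\triangleq N_02^{m-1}.$$

The admissible parameters form the set $\mathcal D\triangleq(0,\infty)\times(0,1)\times(0,\infty)$. The true one is $\theta_0=[\alpha_0,\lambda_0,s_0]^T\in\mathcal D$, with $\lambda_0=2^{-\gamma}$. As in [10, 13], the wavelet coefficients are modelled as independent variables

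$$r_n^m\sim\mathcal N(0,v_m(\theta_0)),\qquad m\ge1,\quad 1\le n\le n_m .$$

A record of length $N=N_02^M$ reveals the scales $m\le M$, and $M\ge3$ is assumed throughout. Up to an additive constant, twice the negative log-likelihood is

$$\ell_M(\theta)\triangleq\sum_{m=1}^Mn_m\left(\log v_m(\theta)+\frac{y_m}{v_m(\theta)}\right),\qquad y_m\triangleq\frac1{n_m}\sum_{n=1}^{n_m}(r_n^m)^2. \tag{1}$$

The estimate $\widehat\theta_M=[\widehat\alpha,\widehat\lambda,\widehat s]^T$ is any measurable minimiser of $\ell_M$ over a **compact set $\Theta\subset\mathcal D$**. This is the precise form given here to the hypotheses "$\Theta$ compact, $0\notin\Theta$, $\gamma>0$" of [10], which serve there to keep the variances uniformly away from zero.

The Fisher information matrix is

$$\mathcal I_M\triangleq\sum_{m=1}^M\frac{n_m}{2v_m(\theta_0)^2}\,\nabla v_m(\theta_0)\nabla v_m(\theta_0)^T, \tag{2}$$

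which is $2^M$ times the matrix displayed in Lemma 1 of [10].

The letter $C$ denotes positive constants depending only on $\Theta$, $\theta_0$ and $N_0$, and $f\asymp g$ means $g/C\le f\le Cg$. Vector norms are Euclidean.

## 3 Estimation of Noise Corrupted $1/f$ Processes

The only earlier convergence proof for this particular estimator known to the author is that of [10]. A semiparametric wavelet likelihood estimator of the exponent is analysed by Moulines, Roueff and Taqqu [9].

More is known about the continuous time counterpart of the model. This is the sum of a Brownian motion and an independent fractional Brownian motion of Hurst index $H$, for which $\gamma=2H-1$. Cheridito [4] showed that on a bounded interval this sum is equivalent in law to Brownian motion when $H>3/4$. The threshold $\gamma=1/2$ is therefore the expected one.

For $1/2<H<3/4$, Dozzi, Mishura and Shevchenko [6] estimate $H$ consistently by differencing quadratic variations at three consecutive dyadic levels and taking a ratio. Appendix A applies the same device to the variances fitted by ML, and the rate found here for $\widehat\lambda$ corresponds to theirs for $H$.

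Minimax rates in mixed models are obtained in [5]. Local asymptotic normality at $H=3/4$ over a growing horizon is treated in [3], with logarithmic factors like those found below. The need for non-diagonal normalisation when amplitude and exponent are both unknown appears in [2]. Efficiency of ML for Gaussian fields under infill sampling is studied in [7]. None of these results is used in the proofs.

Two other ingredients are classical. One is to start from the inequality $\ell_M(\widehat\theta_M)\le\ell_M(\theta_0)$ rather than from a limiting cost; see Wu [14] and van de Geer [11]. The other is Prony's idea of annihilating exponentials by a linear recurrence.

## 4 Convergence of the Wavelet Based Estimator

It is useful to see first why no estimator can be consistent throughout $\gamma\in(0,1)$. Kakutani's theorem [8] says that two product laws with equivalent factors are equivalent if $\sum_i(1-A_i)<\infty$, where $A_i$ is the Hellinger affinity of the $i$th factors. For centred Gaussians with variances $v$ and $v'$,

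$$1-A\le1-A^2=\frac{(\sqrt v-\sqrt{v'})^2}{v+v'}.$$

Take two distinct parameters with the same $s>0$ and with exponents above $1/2$, say $0.6$ and $0.7$. Kakutani's sum is then at most a constant times $\sum_m2^m(\lambda^{2m}+\lambda'^{2m})$, which is finite. The two laws of the entire array $\{r^m_n\}$ are thus equivalent, and no estimator is consistent at both.

Theorem 1 of [10], on convergence to a set, is unaffected by this.

**Theorem 1** *For every $\gamma>0$,*

$$\overline Q(\theta)\triangleq\lim_{M\to\infty}2^{-M}\,\mathbf E\{\ell_M(\theta)\}=N_0\left(\log s+\frac{s_0}{s}\right),$$

*and with probability one every limit point of $\widehat\theta_M$ lies in the set $\mathcal S$ of minimisers of $\overline Q$ on $\Theta$.*

**Proof.** See Appendix A.1. □□□

In [10], consistency is deduced from the assertion that $\mathcal S=\{\theta_0\}$. However, $\overline Q$ does not involve $\alpha$ or $\lambda$. For interior $\theta_0$, the set $\mathcal S$ is the whole slice $\{\theta\in\Theta:s=s_0\}$, whatever the value of $\gamma$. A different argument is therefore needed even for small exponents.

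**Theorem 2** *Let $\theta_0\in\operatorname{int}\Theta$. If $0<\gamma\le1/2$, then $\widehat\theta_M\to\theta_0$ almost surely. If $\gamma>1/2$, then $\liminf_{M}\|\widehat\theta_M-\theta_0\|>0$ almost surely.*

**Proof.** See Appendix A.2 for $\gamma<1/2$, and Appendix C for $\gamma\ge1/2$. □□□

The same threshold governs the limiting distribution and the attainment of the Cramér–Rao bound.

**Theorem 3** *Let $\theta_0\in\operatorname{int}\Theta$ and put $X_M\triangleq\mathcal I_M^{1/2}(\widehat\theta_M-\theta_0)$. Then*

$$X_M\xrightarrow{d}\mathcal N(0,I)\quad\text{as }M\to\infty \tag{3}$$

*if and only if $\gamma\le1/2$. In that case also $\mathbf E\{X_M\}\to0$ and $\mathbf E\{X_MX_M^T\}\to I$.*

**Proof.** See Appendix B for $\gamma<1/2$, and Appendix C for $\gamma\ge1/2$. □□□

For $\gamma<1/2$, consistency and (3) do not depend on the reading of the hypotheses adopted in §2. They hold for a measurable minimiser over any set, compact or not, that has $\theta_0$ in its interior and on which the $v_m(\theta)$ are positive. Indeed, Appendix A.2 uses nothing more. The estimate is then eventually a minimiser over a small closed ball about $\theta_0$, to which Theorem 3 applies.

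The following rates replace those in Corollary 3 of [10].

**Corollary 1** *Let $\theta_0\in\operatorname{int}\Theta$ and $0<\gamma\le1/2$. As $N\to\infty$, the variance and the mean square error of each component of $\widehat\theta_M$ are asymptotic to the corresponding diagonal entry of $\mathcal I_M^{-1}$. Their exact orders are as follows.*

| | $\widehat\alpha$ | $\widehat\lambda$ | $\widehat s$ |
|---|---|---|---|
| $\gamma<1/2$ | $N^{-(1-2\gamma)}\log^2N$ | $N^{-(1-2\gamma)}$ | $N^{-1}$ |
| $\gamma=1/2$ | $(\log N)^{-1}$ | $(\log N)^{-3}$ | $N^{-1}$ |

**Proof.** See Appendix E. □□□

These results do not conflict with the simulation in [10], where the estimate appears to converge for $\gamma=0.6$. That study has $\alpha_0=1000$, $s_0=0.01$ and $M\le15$. The signal variance $\alpha_0\lambda_0^m$ is then more than $190$ times the noise variance at every observed scale, so the noise floor is never reached.

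## 5 Conclusion

In the independent coefficient model with positive noise variance, and under the assumptions of Theorems 2 and 3, wavelet based ML estimation is consistent and efficient exactly when $\sum_m(2\lambda_0^2)^m$ diverges, that is, when $\gamma\le1/2$. Below this threshold the information grows exponentially in the number of scales, while the misfit grows only polynomially. This is why crude bounds suffice for the proofs.

## Appendix A Proof of Strong Consistency

All the appendices use the notation $v_m\triangleq v_m(\theta_0)$, $\widehat v_m\triangleq v_m(\widehat\theta_M)$ and

$$q\triangleq2\lambda_0^2=2^{1-2\gamma},\qquad k_m\triangleq\frac{\sqrt{n_m/2}}{v_m},\qquad\xi_m\triangleq k_m(y_m-v_m),\qquad h(x)\triangleq x-1-\log x .$$

The function $h$ is convex and non-negative, vanishes only at $1$, and is asymptotic to $(x-1)^2/2$ there.

The $\xi_m$ are independent standardised $\chi^2_{n_m}$ variables. They have mean $0$, variance $1$ and fourth moment $3+12/n_m\le15$. Hence $\xi\triangleq[\xi_1,\dots,\xi_M]^T$ satisfies $\mathbf E\|\xi\|^4\le15M^2$.

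The variable $K^2\triangleq\sum_{m\ge1}\xi_m^2/m^2$ has finite mean. So with probability one $K<\infty$, all $y_m$ are positive, and

$$|\xi_m|\le Km,\qquad\|\xi\|\le KM,\qquad \frac{y_m}{v_m}=1+\sqrt{\frac2{n_m}}\,\xi_m=1+O(m2^{-m/2}). \tag{A.1}$$

In this appendix such an outcome is fixed, and the constants in $O(\cdot)$ may depend on it.

### A.1 Proof of Theorem 1

By (A.1), $y_m\to s_0$. Also $v_m(\theta)\to s$ uniformly on $\Theta$. The bracket in (1) therefore tends to $\log s+s_0/s$ uniformly on $\Theta$.

As $M\to\infty$, each weight $n_m/2^M$ tends to zero and their sum tends to $N_0$. Hence $2^{-M}\ell_M(\theta)\to N_0(\log s+s_0/s)$ uniformly, and every limit point of the minimisers minimises this continuous limit. Replacing $y_m$ by its mean $v_m$ gives the same limit for the expectation. □□□

### A.2 Proof of Theorem 2 for $\gamma<1/2$

The cost $\ell_M(\theta)$ differs from $\sum_m n_mh(y_m/v_m(\theta))$ by a term free of $\theta$. Using $h(x)\le(x-1)^2/x$ and (A.1),

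$$\sum_{m=1}^Mn_mh(y_m/\widehat v_m)\le\sum_{m=1}^Mn_mh(y_m/v_m)\le2\sum_{m=1}^M\frac{v_m}{y_m}\,\xi_m^2=O(M^2).$$

Every term on the left is non-negative. Therefore $y_m/\widehat v_m=1+O(M2^{-M/2})$ for $m=M-2,M-1,M$. By (A.1), at these three scales

$$\widehat v_m-v_m=O(M2^{-M/2})=\lambda_0^M\,O(\kappa_M),\qquad\kappa_M\triangleq Mq^{-M/2}.$$

Subtracting consecutive variances removes $\widehat s$ and $s_0$, and leaves

$$\widehat\alpha(1-\widehat\lambda)\widehat\lambda^m=\alpha_0(1-\lambda_0)\lambda_0^m\,\bigl(1+O(\kappa_M)\bigr),\qquad m=M-2,\ M-1. \tag{A.2}$$

Since $q>1$, $M\kappa_M\to0$. The ratio of the two equations (A.2) gives $\widehat\lambda/\lambda_0=1+O(\kappa_M)$. Thus $\widehat\lambda\to\lambda_0$ and $(\widehat\lambda/\lambda_0)^{M-1}\to1$. Then (A.2) gives $\widehat\alpha\to\alpha_0$, and finally $\widehat s=\widehat v_M-\widehat\alpha\widehat\lambda^M\to s_0$. □□□

## Appendix B Proof of Asymptotic Normality and Mean Square Convergence

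From here on $\theta_0\in\operatorname{int}\Theta$. Put $p_m\triangleq\alpha_0\lambda_0^m$, and for $\theta\in\Theta$ define

$$a\triangleq\log\frac{\alpha}{\alpha_0},\qquad b\triangleq\log\frac{\lambda}{\lambda_0},\qquad\delta\triangleq|a|+M|b|+|s-s_0|,$$

$$w_m\triangleq e^{a+bm}-1,\qquad\rho_m\triangleq\frac{v_m}{v_m(\theta)},\qquad u_m\triangleq k_m\bigl(v_m(\theta)-v_m\bigr)=k_mp_mw_m+k_m(s-s_0).$$

Sequences are regarded as vectors in $\mathbf R^M$ and are multiplied entrywise. By compactness $a$ and $b$ are bounded and $\rho_m\asymp1$. Also $k_m\asymp2^{m/2}$ and $k_mp_m\asymp q^{m/2}$. Put $B^2\triangleq\sum_{m=1}^Mq^m$.

Let $G$ be the $M\times3$ matrix with rows $k_m\nabla v_m(\theta_0)^T=k_m[\,p_m/\alpha_0,\ mp_m/\lambda_0,\ 1\,]$, so that $\mathcal I_M=G^TG$.

**Lemma B.1** *The following hold for every $\gamma>0$.*

*(i) Uniformly in $M$, $\theta\in\Theta$ and $x\in\mathbf R^3$,*

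$$\|u\|^2\asymp\sum_{m=1}^Mq^mw_m^2+2^M(s-s_0)^2, \tag{B.1}$$

$$\|Gx\|^2\asymp\sum_{m=1}^Mq^m\left(\frac{x_1}{\alpha_0}+\frac{mx_2}{\lambda_0}\right)^2+2^Mx_3^2. \tag{B.2}$$

*(ii) If $1\le i<j\le M$ and $\varepsilon\triangleq\max(|w_i|,|w_j|)\le1/2$, then $|a|+M|b|\le10M\varepsilon/(j-i)$.*

*(iii) At $\theta=\widehat\theta_M$, $\|u\|^2\le C\langle\rho u,\xi\rangle$, and hence $\|u\|\le C\|\xi\|$.*

**Proof.** See Appendix D. □□□

By (B.2), $\mathcal I_M$ is invertible. The plan is to compare $X_M$ with the normalised score

$$Z_M\triangleq\mathcal I_M^{-1/2}G^T\xi=\sum_{m=1}^M\sum_{n=1}^{n_m}\frac{\mathcal I_M^{-1/2}\nabla v_m(\theta_0)}{2v_m}\left(\frac{(r_n^m)^2}{v_m}-1\right).$$

This is a weighted sum of centred i.i.d. variables, and its covariance is $I$. By Lindeberg's theorem [1], such a sum tends in law to $\mathcal N(0,I)$ if its largest weight tends to zero. That is so for $\gamma\le1/2$, because $\nabla v_m(\theta_0)/v_m$ is bounded and $\mathcal I_M^{-1}\to0$ by the deterministic calculation in Appendix E. All the positive assertions of Theorem 3 will therefore follow from

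$$\mathbf E\|X_M-Z_M\|^2\to0. \tag{B.3}$$

### B.1 A pathwise bound

In the rest of this appendix and in Appendix C, all functions of $\theta$ are evaluated at $\widehat\theta_M$. The claim is that, for every $\gamma$ and every outcome,

$$\|X_M-Z_M\|\le C\delta\,(B\delta+\|\xi\|). \tag{B.4}$$

Fix $\delta_0\in(0,1]$, independent of $M$, so small that $\delta\le\delta_0$ forces $\widehat\theta_M\in\operatorname{int}\Theta$. If $\delta>\delta_0$, then (B.4) holds because $\|Z_M\|\le\|\xi\|$ and, by Lemma B.1,

$$\|X_M\|=\|G(\widehat\theta_M-\theta_0)\|\le C\bigl(B\delta+2^{M/2}|\widehat s-s_0|\bigr)\le C(B\delta+\|\xi\|).$$

Suppose now that $\delta\le\delta_0$. Let $x$ be column $l$ of $\mathcal I_M^{-1/2}$, and put

$$g\triangleq Gx,\qquad g'\triangleq g-x_3k .$$

Then $\|g\|=1$, and $\|g'\|\le C$ by (B.2). Also $[Z_M]_l=\langle g,\xi\rangle$ and $[X_M]_l=\langle g,G(\widehat\theta_M-\theta_0)\rangle$.

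At $\widehat\theta_M$, the derivative of $k_mv_m(\theta)$ in the direction $[x_1\widehat\alpha/\alpha_0,\ x_2\widehat\lambda/\lambda_0,\ x_3]^T$ is $g_m+w_mg'_m$. The derivative of $\ell_M$ in that direction is therefore $2\langle\rho^2(g+wg'),u-\xi\rangle$, and it vanishes. In other words,

$$\langle g+\eta,\,u-\xi\rangle=0,\qquad\eta\triangleq(\rho^2-1)g+\rho^2wg'. \tag{B.5}$$

Since $|w_m|$ and $|\rho_m-1|$ are at most $C\delta$, it follows that $\|\eta\|\le C\delta$.

Next, entry $m$ of $u-G(\widehat\theta_M-\theta_0)$ is

$$k_mp_m\left[e^{a+bm}-e^a-m(e^b-1)\right].$$

The constant and linear terms in the bracket cancel, so this vector has norm at most $CB\delta^2$. Substituting in (B.5) gives

$$\bigl|[X_M-Z_M]_l\bigr|\le CB\delta^2+C\delta\|u\|+|\langle\eta,\xi\rangle|. \tag{B.6}$$

The Cauchy–Schwarz inequality and Lemma B.1(iii) now give (B.4).

### B.2 Proof of Theorem 3 for $\gamma<1/2$

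Here $1<q<2$ and $B\asymp q^{M/2}$. By (B.1) and Lemma B.1(iii), both $|\widehat s-s_0|$ and $\varepsilon=\max(|w_{M-1}|,|w_M|)$ are at most $C\|\xi\|/B$.

Moreover $|a|+M|b|\le CM\varepsilon$. This follows from Lemma B.1(ii) if $\varepsilon\le1/2$, and from the boundedness of $a$ and $b$ otherwise. Thus $\delta\le CM\|\xi\|/B$, and (B.4) becomes

$$\|X_M-Z_M\|\le CM^2q^{-M/2}\|\xi\|^2 .$$

Hence $\mathbf E\|X_M-Z_M\|^2\le CM^6q^{-M}$, which proves (B.3). □□□

## Appendix C Proofs at and above the Threshold

### C.1 Theorems 2 and 3 for $\gamma=1/2$

Now $q=1$ and $B=\sqrt M$. The Cauchy–Schwarz inequality loses too much, and is replaced by summation by parts:

$$|\langle fg,\xi\rangle|\le V(f)\,g^*,\qquad V(f)\triangleq\max_m|f_m|+\sum_{m<M}|f_{m+1}-f_m|,\qquad g^*\triangleq\max_{j\le M}\Bigl|\sum_{m\le j}g_m\xi_m\Bigr|. \tag{C.1}$$

The norm $V$ satisfies $V(ff')\le V(f)V(f')$, and $V(f)\le3\max|f_m|$ for monotone $f$. The sequences $p_m$, $v_m$, $1/\widehat v_m$ and $w_m$ are monotone. In particular $V(\rho)\le C$ and $V(w)\le3\omega$, where $\omega\triangleq\max_{m\le M}|w_m|$.

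For $|t|\le1/3$, the $\chi^2$ moment generating function gives

$$\log\mathbf E\{e^{t\xi_m}\}=\frac{n_m}2\,h\bigl(1-t\sqrt{2/n_m}\bigr)\le t^2.$$

Doob's inequality [1] states that $\mathbf P\{\max_{j\le M}S_j\ge z\}\le e^{-tz}\mathbf E\{e^{tS_M}\}$ for $t>0$, when the $S_j$ are partial sums of independent centred variables. Taking $t=1/3$ and both signs gives $\mathbf P\{g^*\ge z\}\le3e^{-z/3}$ for every deterministic unit vector $g$.

Consider the eight deterministic vectors $k$, $kp$ and the three pairs $g,g'$ of Appendix B.1. Let $W$ be the largest of the ratios $f^*/\|f\|$ as $f$ ranges over the non-zero ones. Then the event

$$\mathcal A_M\triangleq\{W\le\log^2M\}$$

fails with a probability that decays faster than every power of $M$.

*Consistency.* Apply (C.1) to the two terms of $\rho u=(\rho w)(kp)+(\widehat s-s_0)\rho k$. Lemma B.1(iii) and (B.1) give

$$\|u\|^2\le CW\bigl(\sqrt M\,\omega+\|u\|\bigr). \tag{C.2}$$

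By (B.1), $\sum_m w_m^2\le C\|u\|^2$. Hence there are indices $i\le M/3$ and $j\ge2M/3$ with

$$\varepsilon=\max(|w_i|,|w_j|)\le C\|u\|/\sqrt M .$$

If $\varepsilon\le1/2$, Lemma B.1(ii) gives $|a|+M|b|\le30\varepsilon$, so $\omega\le C\varepsilon$. If $\varepsilon>1/2$, then $e^{bj}\le C\varepsilon$ because $a$ is bounded. Since $M\le2j$, this gives $e^{bm}\le C\varepsilon^2$ for all $m\le M$, so $\omega\le C\varepsilon^2$. In either case (C.2) yields

$$\|u\|^2\le CW\|u\|+\frac{CW}{\sqrt M}\|u\|^2 .$$

On $\mathcal A_M$, for all large $M$, the last term can be absorbed on the left. Then $\|u\|\le CW$, so that $\varepsilon\le1/2$ and

$$\delta\le CW/\sqrt M\le C\log^2M/\sqrt M .$$

The Borel–Cantelli lemma gives $\widehat\theta_M\to\theta_0$ almost surely.

*Proof of (B.3).* On $\mathcal A_M$, for large $M$, $\delta\le\delta_0$ and $V(w)\le C\delta$. Since $1-\rho_m=(p_mw_m+\widehat s-s_0)/\widehat v_m$, also $V(1-\rho)\le C\delta$. So $V(\rho^2-1)$ and $V(\rho^2w)$ are at most $C\delta$, and (C.1) gives $|\langle\eta,\xi\rangle|\le C\delta W$. By (B.6),

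$$\|X_M-Z_M\|\le CW^2/\sqrt M\le C\log^4M/\sqrt M\qquad\text{on }\mathcal A_M .$$

For every outcome $\delta\le CM$, so (B.4) gives $\mathbf E\|X_M-Z_M\|^4\le CM^{10}$. By the Cauchy–Schwarz inequality, the complement of $\mathcal A_M$ contributes at most $CM^5\,\mathbf P\{\mathcal A_M^c\}^{1/2}$ to the expectation in (B.3). This tends to zero. □□□

### C.2 Theorems 2 and 3 for $\gamma>1/2$

Now $q<1$, so by (A.1) the series $T\triangleq\sum_{m\ge1}k_m\lambda_0^m\xi_m$ converges almost surely. Its first term has a density and is independent of the rest. Hence $\mathbf P\{T=0\}=0$.

Fix an outcome satisfying (A.1), and suppose that $\widehat\theta_M\to\theta_0$ along a subsequence. Choose $\lambda_1\in(\lambda_0,2^{-1/2})$. Far enough along the subsequence, $\widehat\lambda\le\lambda_1$ and $\widehat\theta_M$ is interior. The equation $\partial\ell_M/\partial\alpha=0$ then reads

$$\sum_{m=1}^Mk_m\widehat\lambda^m\rho_m^2\,(\xi_m-u_m)=0. \tag{C.3}$$

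By Lemma B.1 and (A.1), $|\widehat s-s_0|\le CKM2^{-M/2}$. So for $m\le M$,

$$|u_m|\le C(\sqrt2\lambda_1)^m+CKM2^{(m-M)/2}\le C(1+K)m .$$

Term $m$ of (C.3) is therefore bounded by the summable sequence $C(1+K)m(\sqrt2\lambda_1)^m$. For fixed $m$ it tends to $k_m\lambda_0^m\xi_m$. Dominated convergence gives $T=0$. Thus, with probability one, $\theta_0$ is not a limit point of $\widehat\theta_M$. This completes Theorem 2.

For Theorem 3, let $x_M$ be the first column of $\mathcal I_M^{-1/2}$. Since $[\mathcal I_M]_{11}\le CB^2\le C$,

$$\|x_M\|^2=[\mathcal I_M^{-1}]_{11}\ge1/[\mathcal I_M]_{11}\ge1/C.$$

Also $x_M^TX_M=\widehat\alpha-\alpha_0$ is bounded, because $\Theta$ is compact. The variables $x_M^TX_M/\|x_M\|$ are thus uniformly bounded. If (3) held, they would tend in law to $\mathcal N(0,1)$ along any subsequence on which $x_M/\|x_M\|$ converges. This is impossible. □□□

## Appendix D Proof of the Lemma Required for the Convergence Proofs

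*Part (i).* The upper bound for $\|u\|$ in (B.1) is the triangle inequality. For the lower bound put

$$d_m\triangleq u_m/k_m=\alpha\lambda^m-\alpha_0\lambda_0^m+(s-s_0).$$

The recurrence with roots $\lambda$ and $\lambda_0$ removes both exponentials:

$$d_M-(\lambda+\lambda_0)d_{M-1}+\lambda\lambda_0d_{M-2}=(1-\lambda)(1-\lambda_0)(s-s_0).$$

Since $\lambda$ is bounded away from $1$ on $\Theta$, this gives $2^{M/2}|s-s_0|\le C\|u\|$. Then

$$\|kpw\|\le\|u\|+\|k\|\,|s-s_0|\le C\|u\|,$$

which proves (B.1). To obtain (B.2), put $\theta=\theta_0+tx$ in (B.1), divide by $t^2$, and let $t\to0$ with $M$ fixed.

*Part (ii).* Since $|\log(1+w)|\le2|w|$ for $|w|\le1/2$, both $|a+bi|$ and $|a+bj|$ are at most $2\varepsilon$. Hence $|b|\le4\varepsilon/(j-i)$ and $|a|\le2\varepsilon+M|b|$, which give the claim.

*Part (iii).* Use $y_m/v_m-1=\sqrt{2/n_m}\,\xi_m$ and $1-\rho_m=\sqrt{2/n_m}\,\rho_mu_m$ to write

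$$\ell_M(\theta)-\ell_M(\theta_0)=\sum_{m=1}^Mn_m\left(-\log\rho_m+\frac{y_m}{v_m}(\rho_m-1)\right)=\sum_{m=1}^Mn_mh(\rho_m)-2\langle\rho u,\xi\rangle .$$

The left side is non-positive at $\widehat\theta_M$. Since $\rho_m\asymp1$, also $n_mh(\rho_m)\asymp n_m(1-\rho_m)^2\asymp u_m^2$. This proves the first inequality, and the Cauchy–Schwarz inequality gives the second. □□□

## Appendix E Information Matrix Calculations

Let $\mu$ and $\tau^2$ be the mean and variance of $m$ under the weights $q^m/B^2$ on $\{1,\dots,M\}$. After rescaling $x_1$ and $x_2$ by constants, the right side of (B.2) equals

$$B^2\left[(x_1+\mu x_2)^2+\tau^2x_2^2\right]+2^Mx_3^2 .$$

Inversion reverses the order of positive definite matrices. Therefore

$$[\mathcal I_M^{-1}]_{11}\asymp\frac{\mu^2+\tau^2}{B^2\tau^2},\qquad[\mathcal I_M^{-1}]_{22}\asymp\frac1{B^2\tau^2},\qquad[\mathcal I_M^{-1}]_{33}\asymp2^{-M}.$$

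If $q>1$, then $M-m$ has a truncated geometric law, whose mean and variance tend to finite positive limits. So $\mu\asymp M$, $\tau\asymp1$ and $B^2\asymp q^M\asymp N^{1-2\gamma}$. If $q=1$, the weights are uniform, so $\mu\asymp\tau\asymp M$ and $B^2=M$. Since $M\asymp\log N$, the diagonal entries have the orders listed in Corollary 1. In particular $\mathcal I_M^{-1}\to0$, as was used in Appendix B.

**Proof of Corollary 1.** Let $x$ be column $l$ of $\mathcal I_M^{-1/2}$. Then $[\widehat\theta_M-\theta_0]_l=x^TX_M$ and $\|x\|^2=[\mathcal I_M^{-1}]_{ll}$. By the moment statements of Theorem 3, the second moment and the variance of $x^TX_M$ both equal $\|x\|^2(1+o(1))$. □□□
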